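# Estimating the Sup-Norm Error under Proportional Asymptotics: A Phase Transition along the Ridge Path

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian linear regression with $p/n\to\gamma$, the $\ell_\infty$ error of ridge regression has a sharp limit that depends on the largest coordinates of the unknown signal. We ask whether this error can be estimated from the data, as the $\ell_2$ error can. The answer changes at an explicit critical penalty. Below it, the error can be estimated to within $O(n^{-1/2})$ with no assumption on the shape of the signal. Above it, no estimate is consistent in relative terms, and we find the exact minimax constant. For the minimum-norm interpolator, the transition occurs at an aspect ratio between $2$ and $2.325$, whatever the signal-to-noise ratio. The same threshold determines the shortest honest simultaneous intervals around ridge, and decides when oracle $\ell_\infty$ tuning is attainable. We also find the minimax exponent for estimating the $\ell_q$ error for every finite $q$.

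## 1 Introduction

Consider the linear model
$$Y_i=X_i^\top\beta+\varepsilon_i,\qquad i=1,\dots,n,$$
with isotropic Gaussian covariates in $\mathbb R^p$ and $p/n\to\gamma$. Liu, Mukherjee, Mukherjee and Wang [13] recently determined the sup-norm error of ridge regression in this regime. Put $r_n=\sqrt{2\log p/n}$. If about $p^\rho$ coordinates of $\beta$ have magnitude $ar_n$ and the others are negligible, they show that
$$\frac{\|\widehat\beta_\lambda-\beta\|_\infty}{r_n}\xrightarrow{p}R(\tau):=\max\{\tau,\ ta+\tau\sqrt\rho\}.\tag{1.1}$$
Here $t$ is the shrinkage of the estimator and $\tau$ is its noise level. They use (1.1) to rank estimators, to tune $\lambda$, and to suggest simultaneous confidence intervals. Each use requires $(a,\rho)$, which the statistician does not know. This leads to our question: *can the sup-norm error be estimated from the data that produced the estimator?*

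For quadratic loss, error estimation is classical [8]. Under proportional asymptotics, cross-validation estimates the quadratic risk of ridge and tunes it optimally [11, 10]. Three works beyond quadratic loss are closest to ours. Cai and Guo [3] obtain minimax rates for estimating the $\ell_q$ loss, $1\le q\le2$, in sparse regression. Han and Xu [10] approximate ridge by a Gaussian sequence model and derive $\ell_q$ risk formulas for finite $q$, but their approximation is coarser than the scale $r_n$. Yan, Li and Liu [17] estimate additive functionals of $\beta$ from a normalized ridge estimator, extending the sequence-model theory of [4]. In our normalization they assume $\|\beta\|_\infty=O(n^{-1/2})$, which excludes the signals responsible for the transitions below. We know of no earlier result on estimating the sup-norm error in this regime.

The answer depends on a comparison of two noise levels. The error $\widehat\beta-\beta$ behaves like $-t\beta+\tau z/\sqrt n$, with $z$ standard normal. The best debiased ridge estimator $\widetilde\beta$ behaves like $\beta+\tau_*z/\sqrt n$. If $\tau\ge t\tau_*$, adding fresh noise to $-t\widetilde\beta$ produces an observable copy of the error vector. We show that if $\tau<t\tau_*$, no procedure can replace this construction. Our contributions are as follows.

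1. The minimax risk for estimating the sup-norm error is $\{\tfrac12(t\tau_*-\tau)_++o(1)\}r_n$, for every estimator considered in [13] (Theorem 3.1).
2. The shortest honest simultaneous intervals around such an estimator have half-width given by (1.1), with $\tau$ replaced by $\max(\tau,t\tau_*)$ (Theorem 3.3).
3. We characterize the families of estimators within which the sup-norm oracle can be matched. The full ridge path is never such a family. The minimax regret for choosing between ridge and an unbiased competitor is $\{\tfrac14(t\tau_*-\tau)_++o(1)\}r_n$ (Theorem 3.4).
4. For finite $q$, the $\ell_q$ error of ridge is always estimable at a polynomial rate, whose exponent we determine (Theorem 3.5).

## 2 Problem Formulation and Preliminaries

We write $\mathbf X\in\mathbb R^{n\times p}$ for the design, $\mathbf y$ for the response vector, $\widehat\Sigma=\mathbf X^\top\mathbf X/n$, and $\gamma_n=p/n$.

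**Assumption 1.** The $X_i$ are i.i.d. $\mathcal N(0,\mathbf I_p)$. The $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the covariates. Moreover, $\gamma_n\to\gamma\in(0,\infty)$.

Fix $B>0$. The parameter space is
$$\Theta_n=\{\beta\in\mathbb R^p:\ |\|\beta\|_2^2-B|\le1/\log p\}.$$
It fixes the total signal strength asymptotically and imposes nothing else.

We call $\beta=\beta_n\in\Theta_n$ an *$(a,\rho)$-sequence* if $p^{\rho+o(1)}$ coordinates have magnitude $(a+o(1))r_n$ and the others are $o(r_n)$, uniformly over coordinates. This is the weak-signal assumption of [13], with a thin shell in place of the sphere. We write $F_\gamma$ for the Marchenko–Pastur law.

### 2.1 Estimators

The ridge estimator is $\widehat\beta_\lambda=(\widehat\Sigma+\lambda\mathbf I_p)^{-1}\mathbf X^\top\mathbf y/n$. We allow $\lambda=\infty$, which is the null estimator. When $\gamma\ne1$ we also allow $\lambda=0$, which is ordinary least squares (OLS) for $\gamma<1$ and the minimum-norm interpolator for $\gamma>1$. The shrinkage and noise level of $\widehat\beta_\lambda$ are
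$$t=\int\frac{\lambda}{x+\lambda}\,dF_\gamma(x),\qquad \tau^2=\frac{\sigma^2+Bt^2}{(1-t)^{-2}-\gamma},\tag{2.1}$$
extended to the endpoints by continuity. The Marchenko–Pastur equation reads
$$\lambda=\frac{t}{1-t}-\gamma t,\tag{2.2}$$
and $t$ increases from $(1-1/\gamma)_+$ to $1$ along the path. The method-of-moments (MoM) estimator $\mathbf X^\top\mathbf y/n$ has $t=0$ and $\tau^2=B+\sigma^2$. From now on, $\widehat\beta$ denotes any one of these estimators.

Put $v=B/\gamma$, and let $\tau_*$ be the positive solution of
$$\tau_*^2=\sigma^2+\frac{\gamma v\tau_*^2}{v+\tau_*^2}.\tag{2.3}$$
The quantity $\sigma^2+\gamma\{vt^2+\tau_*^2(1-t)^2\}$ is minimized at $t_*=\tau_*^2/(v+\tau_*^2)$, where it equals $\tau_*^2$. Hence, along the ridge path,
$$\tau\ge(1-t)\tau_*,\quad\text{with equality exactly at }t=t_*.\tag{2.4}$$
By (2.2), $t_*$ corresponds to the $\ell_2$-optimal penalty $\lambda_*=\gamma\sigma^2/B$. Thus $\tau_*$ is the smallest noise level of a debiased ridge estimator $\widehat\beta_\lambda/(1-t)$; compare [10]. Finally, set
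$$G=(t\tau_*-\tau)_+,\qquad \bar\tau=\max(\tau,t\tau_*),\qquad s=\frac{\tau}{t\tau_*}.$$

### 2.2 Risk criterion

The target is the realized error $L_q=\|\widehat\beta-\beta\|_q$. We study the minimax risks
$$\mathcal R_\infty=\inf_{\widehat L}\sup_{\beta\in\Theta_n}\mathbb E\big[|\widehat L-L_\infty|\wedge1\big],\qquad
\mathcal R_q=\inf_{\widehat L}\sup_{\beta\in\Theta_n}\mathbb E\big[|\widehat L/L_q-1|\wedge1\big]\quad(q<\infty).$$
Procedures may be randomized and may depend on $(B,\sigma^2)$. The error estimates and intervals that we construct use only a compact subinterval of $(0,\infty)$ containing $B$ and $\sigma^2$ in its interior. We call the sup-norm error *estimable* if $\mathcal R_\infty=o(r_n)$.

## 3 Theoretical Analysis

### 3.1 Estimating the Sup-Norm Error

We use moment estimators in the manner of Dicker [6]:
$$\widehat B=\|\mathbf X^\top\mathbf y/n\|_2^2-\gamma_n\|\mathbf y\|_2^2/n,\qquad \widehat\sigma^2=\|\mathbf y\|_2^2/n-\widehat B.$$
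Both are then projected onto the given interval. Let $t_n$ be $t$ computed at $\gamma_n$. Let $\widehat\tau,\widehat\tau_*,\widehat G,\widehat s$ be computed from $(\gamma_n,\widehat B,\widehat\sigma^2)$.

The pilot estimator $\widetilde\beta$ is ridge with penalty $\gamma_n\widehat\sigma^2/\widehat B$, divided by one minus its own shrinkage at $\gamma_n$. Draw $z'\sim\mathcal N(0,\mathbf I_p)$ independently of the data, and define
$$\widehat U=\Big\|t_n\widetilde\beta+\sqrt{(\widehat\tau^2-t_n^2\widehat\tau_*^2)_+}\ \frac{z'}{\sqrt n}\Big\|_\infty,\qquad \widehat L_\infty=\widehat U-\tfrac12\widehat G\,r_n.\tag{3.1}$$

**Theorem 3.1 (Exact minimax risk).** *Under Assumption 1,*
$$\frac{\mathcal R_\infty}{r_n}\longrightarrow\frac12(t\tau_*-\tau)_+,$$
*and $\widehat L_\infty$ attains this limit. If $\tau>t\tau_*$, the maximal risk of $\widehat L_\infty$ is $O(n^{-1/2})$. If in addition $t>0$, then $\mathcal R_\infty\asymp n^{-1/2}$.*

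The sup-norm error is therefore estimable exactly when $\tau\ge t\tau_*$. The upper bound covers weak and strong signals of any shape. The lower bound on the constant uses only $(a,0)$-sequences, so restricting to the signals in (1.1) does not help.

**Corollary 3.2 (Location of the transition).**

*(i) There is $\lambda_c\in[0,\infty)$ such that, for $\lambda>0$, the sup-norm error of $\widehat\beta_\lambda$ is estimable if and only if $\lambda\le\lambda_c$. It is estimable whenever $t\le1/2$.*

*(ii) For the $\ell_2$-optimal penalty $\lambda_*$, it is estimable if and only if $\gamma\le2B/(B+2\sigma^2)$.*

*(iii) For the minimum-norm interpolator, it is estimable if and only if $1<\gamma\le\gamma_c$, where $\gamma_c$ is the unique solution in $(1,\infty)$ of*
$$\frac{\sigma^2\gamma}{(\gamma-1)^3}+\frac{B}{\gamma(\gamma-1)}=\tau_*^2.\tag{3.2}$$
*For all $B$ and $\sigma^2$, we have $2<\gamma_c<2.325$.*

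Part (iii) concerns the double descent curve of [13]. The height of that curve can be learned from data on both sides of the interpolation peak, but only until $p$ is slightly larger than $2n$.

**Proof technique.** The upper bound uses rotational invariance, as in [7, 18], to couple each estimator with a Gaussian vector up to an error of order $n^{-1/2}$. A coupling of this kind for normalized ridge appears in [17]. Adding noise to reach a prescribed noise level is familiar from [5, 15].

For the lower bound, we split the contribution of one large coefficient between the noise and small shifts of a dense random background. A truncated second moment argument, as in sparse detection [12, 1], then shows that the background hides any spike below $\tau_*r_n$. A Gaussian background would itself have coordinates of order $r_n$. We therefore use a law with lighter tails and almost the same Fisher information.

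**Implications for uniform confidence intervals.** The intervals $\widehat\beta_j\pm W$ cover all coordinates exactly when $L_\infty\le W$. The next theorem identifies the smallest data-dependent half-width $W$ with uniform coverage. Its lower bound uses the testing argument of Low [14].

**Theorem 3.3 (Shortest honest intervals).** *Suppose Assumption 1 holds, and let $R$ be as in (1.1).*

*(i) For $\widehat W=\widehat U+(\log p)^{1/4}/\sqrt n$, we have $\inf_{\Theta_n}\mathbb P(L_\infty\le\widehat W)\to1$. Along every $(a,\rho)$-sequence, $\widehat W/r_n\xrightarrow{p}R(\bar\tau)$.*

*(ii) Suppose $\liminf_n\inf_{\Theta_n}\mathbb P(L_\infty\le W)\ge1-\alpha$. For every $a\ge0$, $\rho\in[0,1]$ and $\eta>0$, there is an $(a,\rho)$-sequence along which*
$$\liminf_n\mathbb P\big(W\ge(R(\bar\tau)-\eta)r_n\big)\ge1-\alpha.$$

Thus the oracle half-width $R(\tau)r_n$ is attainable for all $(a,\rho)$ if and only if $\tau\ge t\tau_*$.

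### 3.2 Tuning and Selection

One might hope to choose the best estimator without estimating its error. Let $\mathcal F$ consist of the ridge estimators with $\lambda$ in a nonempty closed subset of $[0,\infty]$, possibly together with MoM. As before, $\lambda=0$ is excluded when $\gamma=1$. Write $L(x)$ for the sup-norm error of $x\in\mathcal F$, and define
$$\mathrm{Reg}(\mathcal F)=\inf_{\widehat x}\sup_{\beta\in\Theta_n}\mathbb E\Big[\big\{L(\widehat x)-\min_{x\in\mathcal F}L(x)\big\}\wedge1\Big].$$
Let $(t^\circ,\tau^\circ)$ belong to the member with the smallest noise level, with ties broken by the smallest shrinkage.

**Theorem 3.4 (Attainability of the oracle).** *Suppose Assumption 1 holds.*

*(i) If $\tau^\circ\ge t^\circ\tau_*$ or $t^\circ=\min_{\mathcal F}t$, then $\mathrm{Reg}(\mathcal F)=o(r_n)$. Otherwise, $\liminf_n\mathrm{Reg}(\mathcal F)/r_n>0$.*

*(ii) If $\mathcal F$ consists of one ridge estimator, with parameters $(t,\tau)$, and either MoM or OLS, then*
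$$\frac{\mathrm{Reg}(\mathcal F)}{r_n}\longrightarrow\frac14(t\tau_*-\tau)_+.$$

When $t^\circ=\min_{\mathcal F}t$, one member has both the least bias and the least noise, so the choice is trivial. In every other case, the oracle is attainable exactly when the error of the least noisy member is estimable. Minimizing $\widehat U$ over $\mathcal F$ then attains it.

For the full ridge path, $(t^\circ,\tau^\circ)=(1,0)$. Hence no data-driven penalty uniformly matches the optimally tuned ridge estimator of [13], in contrast with quadratic loss [11, 10].

### 3.3 Extension to $\ell_q$ errors

**Theorem 3.5 (Minimax exponents).** *Suppose Assumption 1 holds, $1\le q<\infty$, and $\widehat\beta$ is a ridge estimator with $0<t<1$. Then $\mathcal R_q=p^{-\alpha_q+o(1)}$, where*
$$\alpha_q=\begin{cases}1/q,& q\text{ an even integer},\\[2pt] \min\{1/2,\ 1/q,\ s^2/2\},&\text{otherwise.}\end{cases}$$

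For $1\le q<2$, the exponent drops below $1/2$ exactly where the sup-norm error stops being estimable. The upper bound is a Fourier deconvolution estimator of the type used for linear functionals in [2].

Above the threshold, Theorems 3.1 and 3.5 reverse the contrast drawn in [13]. The sup-norm is the metric in which a dense signal can be estimated consistently. Yet among the $\ell_q$ norms, it is the only one in which the error of ridge cannot be.

## 4 Numerical Illustration

The table evaluates our formulas at the settings $B=1.2$, $\sigma=1$ used in [13]. No simulation is involved. The last three columns refer to $\lambda=1$.

| $\gamma$ | $\tau_*$ | $\lambda_c$ | $\lambda_*$ | $\tau$ | $t\tau_*$ | $\lim\mathcal R_\infty/r_n$ |
|---|---|---|---|---|---|---|
| 0.5 | 1.205 | 0.76 | 0.42 | 0.541 | 0.677 | 0.068 |
| 2 | 1.383 | 0.064 | 1.67 | 0.407 | 0.978 | 0.286 |

For example, at $\gamma=2$ and $\lambda=1$, the data cannot asymptotically distinguish an error of $0.41r_n$ from one of $0.97r_n$. For the double descent experiment of [13], where $B=0.5$ and $\sigma=1$, equation (3.2) gives $\gamma_c\approx2.21$.

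## 5 Conclusion

The inequality $\tau\ge t\tau_*$ decides whether the sup-norm error of ridge can be estimated, whether intervals of oracle width exist, and whether oracle tuning is possible. The gap $t\tau_*-\tau$ gives the exact minimax risk when the inequality fails.

Our proofs rely on the isotropic Gaussian design. We have not determined the exact regret over the full ridge path, nor the factors hidden in $p^{o(1)}$ in Theorem 3.5.

## A Proof of Theorem 3.1

A subscript $n$ on $t,\tau,\tau_*,\bar\tau,G,s$ means that the quantity is computed from $(\gamma_n,\|\beta\|_2^2,\sigma^2)$. Constants and remainder terms are uniform over $\Theta_n$.

Each estimator has the form $\widehat\beta_f=f(\widehat\Sigma)\mathbf X^\top\mathbf y/n$. Outside an event of probability $O(e^{-cn})$, the nonzero eigenvalues of $\widehat\Sigma$ lie in any given neighborhood of $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$. Our criteria are bounded, so we may multiply every $f$ by a fixed smooth, compactly supported cutoff that equals one on such a neighborhood. If $\gamma\ne1$, we take the cutoff to vanish near zero. With this convention, which holds throughout the appendices, there is a constant $M$ such that
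$$f\in C^1[0,\infty),\qquad \operatorname{supp}f\subset[0,M],\qquad |f|+|f'|\le M.\tag{A.1}$$

We use three lemmas, proved in Appendix F.

**Lemma 1 (Gaussian coupling).** *For $f$ satisfying (A.1), put*
$$t_f=1-\int xf\,dF_{\gamma_n},\qquad \tau_f^2=\frac{\|\beta\|_2^2}{\gamma_n}\operatorname{Var}_{F_{\gamma_n}}(xf)+\sigma^2\int xf^2\,dF_{\gamma_n}.$$
*On an extended probability space there is $z\sim\mathcal N(0,\mathbf I_p)$ with*
$$\widehat\beta_f-\beta=-t_f\beta+\frac{\tau_fz+\Delta}{\sqrt n},\qquad \mathbb E\|\Delta\|_\infty^2\le C,\qquad \mathbb E\|\Delta\|_2^2\le C(1+\tau_f^{-2}).$$
*For the estimators of Section 2.1, $(t_f,\tau_f)=(t_n,\tau_n)$.*

**Lemma 2 (Pilot estimator).** *We have $\mathbb E(\widehat B-\|\beta\|_2^2)^2+\mathbb E(\widehat\sigma^2-\sigma^2)^2\le C/n$. Moreover, $\widetilde\beta=\beta+(\tau_{*n}\widetilde z+\widetilde\Delta)/\sqrt n$, where $\widetilde z\sim\mathcal N(0,\mathbf I_p)$ is independent of $z'$ and $\mathbb E\|\widetilde\Delta\|_2^2\le C$.*

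From now on, $k=\lfloor p/\log^3p\rfloor$ and $S=\{1,\dots,k\}$.

**Lemma 3 (Hidden spike).** *Let $T\subset S$ satisfy $\log|T|/\log p\to\rho\in(0,1]$, and let $0<h<\tau_*\sqrt\rho$. There is a random vector $\xi$, supported off $S$, with*
$$\|\xi\|_\infty=o_P(r_n),\qquad \|\xi\|_2^2=B+O_P(\log^{-3}p),$$
*and with the following property. For any deterministic $u\in\mathbb R^p$, consider the priors*
$$\beta=u+\xi\qquad\text{and}\qquad\beta=u+\xi+hr_ne_J,$$
*where $J$ is uniform on $T$ and independent of $\xi$. The total variation distance between the resulting laws of $(\mathbf X,\mathbf y)$ tends to zero.*

We always take $u$ supported on $S$ with $\|u\|_\infty=O(r_n)$. Then $\|u\|_2^2=O(\log^{-2}p)$, so both priors give $\Theta_n$ probability tending to one. Conditioning on $\Theta_n$ changes the laws by $o(1)$.

Define $\Psi(t,\tau)=\mathbb E\|t\beta+\tau z/\sqrt n\|_\infty$. This function is convex and even in each argument, hence nondecreasing in each on $[0,\infty)$. Since $\mathbb E\|z\|_\infty\le\sqrt{2\log(2p)}$,
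$$0\le\Psi(t,\tau')-\Psi(t,\tau)\le(\tau'-\tau)(r_n+Cn^{-1/2})\qquad(\tau'\ge\tau\ge0).\tag{A.2}$$

The maximum of $m$ independent standard normals is $\sqrt{2\log m}+O(1)$ in $L^1$, with or without absolute values. Therefore, if $\beta$ is an $(a,\rho)$-sequence apart from one further coordinate of magnitude $br_n$,
$$\Psi(t,\tau)/r_n\to\max\{\tau,\ ta+\tau\sqrt\rho,\ tb\},\tag{A.3}$$
uniformly over bounded $t,\tau\ge0$.

### A.1 Upper bound

Lemma 1 and Gaussian concentration give
$$\mathbb E|L_\infty-\Psi(t_n,\tau_n)|\le Cn^{-1/2}.\tag{A.4}$$

Put $\nu_n^2=(\tau_n^2-t_n^2\tau_{*n}^2)_+$, and let $\widehat\nu$ be its plug-in version. By Lemma 2,
$$\mathbb E|\widehat\nu-\nu_n|\le\mathbb E|\widehat\nu^2-\nu_n^2|^{1/2}\le Cn^{-1/4}.$$
Replacing $\widehat\nu$ by $\nu_n$ in (3.1) thus costs $O(n^{-1/4}r_n)=o(n^{-1/2})$ in $L^1$. The vector $t_n\tau_{*n}\widetilde z+\nu_nz'$ has law $\mathcal N(0,\bar\tau_n^2\mathbf I_p)$. Lemma 2 and Gaussian concentration now give
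$$\mathbb E|\widehat U-\Psi(t_n,\bar\tau_n)|\le Cn^{-1/2}.\tag{A.5}$$

We have $\bar\tau_n-\tau_n=G_n$ and $\mathbb E|\widehat G-G_n|\le Cn^{-1/2}$. Combining (A.2), (A.4) and (A.5),
$$\mathbb E|\widehat L_\infty-L_\infty|\le\tfrac12G_nr_n+Cn^{-1/2}.$$
Here $G_n\to G$ uniformly. If $\tau>t\tau_*$, then $G_n=0$ for large $n$.

### A.2 Lower bound

Suppose $G>0$, and take $h<\tau_*$ with $th>\tau$. Apply Lemma 3 with $T=S$ and $u=0$. By (A.3) and (A.4), $L_\infty/r_n$ tends in probability to $\tau$ under the first prior and to $th$ under the second.

For every real $w$,
$$\big(|w-\tau|\wedge th\big)+\big(|w-th|\wedge th\big)\ge th-\tau.$$
Apply this with $w=\widehat L/r_n$. The two laws of $w$ differ by $o(1)$ in total variation, so the two Bayes risks sum to at least $(th-\tau-o(1))r_n$. Letting $h\uparrow\tau_*$ gives $\liminf\mathcal R_\infty/r_n\ge G/2$.

The bound $\mathcal R_\infty\ge cn^{-1/2}$ for $0<t<1$ is proved in Appendix E.2, together with its analogue for finite $q$. ∎

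## B Proof of Corollary 3.2

(i) By (2.1),
$$\frac{\tau^2}{t^2}=\frac{\sigma^2/t^2+B}{(1-t)^{-2}-\gamma}.$$
This is strictly decreasing along the path and tends to zero as $t\uparrow1$, which gives $\lambda_c$. If $t\le1/2$, then (2.4) gives $\tau\ge t\tau_*$.

(ii) By (2.4), the condition at $t_*$ is $t_*\le1/2$, that is, $\tau_*^2\le v$. The function $w\mapsto\sigma^2/w+\gamma v/(v+w)$ is decreasing and equals one at $\tau_*^2$. The condition is therefore $\sigma^2/v+\gamma/2\le1$, as claimed.

(iii) At $t=1-1/\gamma$, the ratio $\tau^2/t^2$ is the left side of (3.2). It decreases from $\infty$ to $0$ on $(1,\infty)$, while $\tau_*^2$ increases with $\gamma$ by (2.3). So there is a unique crossing.

At $\gamma=2$ we have $t=1/2\ne t_*$, and (2.4) gives $\tau>t\tau_*$. Hence $\gamma_c>2$. For the upper bound, note that
$$\tau_*^2=\sigma^2+Bt_*>\sigma^2+B(1-1/\gamma).$$
This exceeds the left side of (3.2) at the root $\gamma=2.3247\ldots$ of $(\gamma-1)^3=\gamma$. ∎

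## C Proof of Theorem 3.3

(i) By (A.2), (A.4) and (A.5), $\mathbb E(L_\infty-\widehat U)_+\le Cn^{-1/2}$. Markov's inequality gives the coverage. The limit of $\widehat W/r_n$ follows from (A.5) and (A.3).

(ii) If $R(\bar\tau)=R(\tau)$, the claim follows from coverage along any $(a,\rho)$-sequence. Otherwise $\bar\tau=t\tau_*$ and
$$R(\bar\tau)=t\max\{\tau_*,\ a+\tau_*\sqrt\rho\}.$$
Choose $T_0\subset S$ with $1\le|T_0|\le k/2$ and $\log|T_0|/\log p\to\rho$. Put $u=ar_n\mathbf 1_{T_0}$.

If the maximum equals $\tau_*$, apply Lemma 3 with $T=S\setminus T_0$ and $h$ close to $\tau_*$. If not, then $\rho>0$, since otherwise $R(\bar\tau)=ta=R(\tau)$. In that case apply the lemma with $T=T_0$ and $h$ close to $\tau_*\sqrt\rho$.

In both cases, (A.3) shows that $L_\infty\ge(R(\bar\tau)-\eta)r_n$ with probability tending to one under the spiked prior. By coverage, $W\ge(R(\bar\tau)-\eta)r_n$ with probability at least $1-\alpha-o(1)$ under that prior. Lemma 3 transfers this bound to the unspiked prior.

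Condition the unspiked prior on $\Theta_n$ and on $\|\xi\|_\infty\le c_nr_n$, where $c_n\to0$ slowly enough. For each $n$, some point in its support satisfies the same probability bound. These points form an $(a,\rho)$-sequence. ∎

## D Proof of Theorem 3.4

For $x\in\mathcal F$, put $\Psi_x=\Psi(t_{n,x},\tau_x)$ and $\bar\Psi_x=\Psi(t_{n,x},\bar\tau_x)$. Let $\widehat U(x)$ be the statistic in (3.1), with the same $z'$ for all $x$. The following lemma is proved in Appendix F.

**Lemma 4 (Uniformity along the path).** *We have*
$$\mathbb E\sup_{x\in\mathcal F}\big\{|L(x)-\Psi_x|+|\widehat U(x)-\bar\Psi_x|\big\}=o(r_n).$$

**Sufficiency in (i).** For large $n$, the numbers $t_{n,x}$ are ordered in the same way as the $t_x$. By monotonicity of $\Psi$, any member with $t\ge t^\circ$ has $\Psi_x$ at least as large as that of the least noisy member. If $t^\circ=\min_{\mathcal F}t$, we select the least noisy member and apply Lemma 4.

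Suppose instead that $\tau^\circ\ge t^\circ\tau_*$. Every member with $t\le t^\circ$ satisfies $\tau\ge\tau^\circ\ge t\tau_*$, and hence $\bar\Psi_x=\Psi_x$. Thus $\min\bar\Psi_x=\min\Psi_x$, while $\Psi_x\le\bar\Psi_x$ for all $x$. For a minimizer $\widehat x$ of $\widehat U$, Lemma 4 gives
$$L(\widehat x)\le\bar\Psi_{\widehat x}+o(r_n)\le\min_x\bar\Psi_x+o(r_n)\le\min_xL(x)+o(r_n),$$
with remainders in $L^1$.

**Necessity in (i).** Apply Lemma 3 with $T=S$, $u=ar_n\mathbf 1_S$ and $h<\tau_*$. By Lemma 4 and (A.3), the normalized errors under the two priors converge in probability, uniformly on $\mathcal F$, to
$$\ell_0(x)=ta+\tau,\qquad \ell_1(x)=ta+\max(\tau,th).\tag{D.1}$$
It suffices to choose $a$ and $h$ so that $\ell_0$ and $\ell_1$ have no common minimizer. Indeed, compactness then gives
$$\{\ell_0(x)-\min\ell_0\}+\{\ell_1(x)-\min\ell_1\}\ge c>0\qquad\text{for all }x.$$
As in Appendix A.2, the regret is then at least $(c/2-o(1))r_n$.

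Assume that both conditions in (i) fail. Choose $h<\tau_*$ with $g:=t^\circ h-\tau^\circ>0$, and set
$$a_0=\inf_{x:\,t_x<t^\circ}\frac{\tau_x-\tau^\circ}{t^\circ-t_x}\in[0,\infty),\qquad a=(a_0-g/3)_+.$$
Every ratio in this infimum exceeds $a$; when $a_0=0$, this follows from the tie-breaking rule. Hence each minimizer of $\ell_0$ has $t\ge t^\circ$, and so has $\ell_1\ge t^\circ(a+h)$.

On the other hand, some $x$ with $t_x<t^\circ$ has ratio below $a+2g/3$. For this member,
$$t_xa+\tau_x<t^\circ a+\tau^\circ+g=t^\circ(a+h),\qquad t_x(a+h)<t^\circ(a+h).$$
Thus $\ell_1(x)<t^\circ(a+h)$, and there is no common minimizer.

**Proof of (ii).** If $G=0$, part (i) applies. Let $G>0$, and let $\tau_1$ be the noise level of the unbiased competitor. Equation (2.3) gives $\tau_*^2\le\sigma^2+B$ and $\tau_*^2\le\sigma^2+\gamma\tau_*^2$. Hence $\tau_1\ge\tau_*$ for both MoM and OLS.

For the lower bound, take $\tau/t<h<\tau_*$ and define $a>0$ by $ta=\tau_1-(\tau+th)/2$. In (D.1), ridge wins by $(th-\tau)/2$ under one prior and loses by the same amount under the other. The regret is therefore at least $\{(th-\tau)/4-o(1)\}r_n$. Let $h\uparrow\tau_*$.

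For the upper bound, put $D=\widehat U-\tau_1r_n$, where $\widehat U$ is computed for ridge. Select the competitor with probability $\pi$, the projection of $D/(Gr_n)$ onto $[0,1]$. By Lemma 4 and (A.2), the error of ridge minus that of the competitor lies in $[D-Gr_n,D]$, up to $o(r_n)$ in $L^1$. Up to the same remainder, the conditional expected regret is at most
$$\max\{(1-\pi)D_+,\ \pi(Gr_n-D)_+\}\le Gr_n/4.\qquad∎$$

## E Proof of Theorem 3.5

Put $\delta_q=p^{-\min(1/2,1/q)}$, and let $q'$ be the conjugate exponent of $q$. For $w\in\mathbb R^p$,
$$\|w\|_q\le\delta_qp^{1/q}\|w\|_2,\qquad \|w\|_2\le\delta_qp^{1/q}\|w\|_{q'}.\tag{E.1}$$
Away from the origin, the distributional Fourier transform of $|x|^q$ is $c_q|\omega|^{-q-1}$, where $c_q=-2\Gamma(q+1)\sin(\pi q/2)$. This constant vanishes exactly when $q$ is even. Below, $Z$ is a standard normal variable.

### E.1 Upper bound

Let $\mu=\sqrt n\beta/\tau_{*n}$ and
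$$N=\sum_j\mathbb E|\mu_j+s_nZ|^q\asymp p+\|\mu\|_q^q.$$
The variable $\|\mu+s_nz\|_q$ has $L^q$ norm $N^{1/q}$. By (E.1), it is $C\delta_qp^{1/q}$-Lipschitz in $z$. Gaussian concentration and Lemma 1 give
$$\mathbb E\left|\frac{\sqrt n\,L_q}{t_n\tau_{*n}N^{1/q}}-1\right|\le C\delta_q.\tag{E.2}$$

It remains to estimate $N$. By Lemma 2, the observable vector $Y=\sqrt n\widetilde\beta/\widehat\tau_*$ satisfies
$$Y=\mu+\widetilde z+\Delta',\qquad \mathbb E\|\Delta'\|_2^2\le C.$$
Also $\mathbb E(\widehat s-s_n)^2\le C/n$.

Let $\chi_0:\mathbb R\to[0,1]$ be smooth and even, equal to one on $[-1,1]$ and supported in $[-2,2]$. With $\Omega=\sqrt{\log p}$, put $\chi(\omega)=\chi_0((|\omega|-\Omega+1)_+)$. For $r>0$, let $g_r$ be the convolution of $|x|^q$ with the Schwartz function whose Fourier transform is $\chi(\omega)e^{(1-r^2)\omega^2/2}$. Define
$$H_r(w)=\sum_jg_r(w_j),\qquad \widehat L_q=\frac{t_n\widehat\tau_*}{\sqrt n}\,\big(H_{\widehat s}(Y)\big)_+^{1/q}.$$

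*Bias.* For every real $m$,
$$\big|\mathbb Eg_{s_n}(m+Z)-\mathbb E|m+s_nZ|^q\big|\le\frac{|c_q|}{2\pi}\int_{|\omega|>\Omega}|\omega|^{-q-1}e^{-s_n^2\omega^2/2}\,d\omega\le C|c_q|p^{-s_n^2/2}.\tag{E.3}$$

*Fluctuations.* Split $g_r=g_r^0+g_r^1$ according to $\chi=\chi_0+(\chi-\chi_0)$, and let $|r-s_n|\le n^{-1/4}$. The kernel defining $g_r^0$ and its $r$-derivative are uniformly Schwartz. Hence
$$|\partial_xg_r^0(x)|\le C(1+|x|)^{q-1},\qquad |\partial_rg_r^0(x)|\le C(1+|x|)^q.$$
The second part is
$$g_r^1(x)=\frac{c_q}{2\pi}\int(\chi-\chi_0)(\omega)\,|\omega|^{-q-1}e^{(1-r^2)\omega^2/2}\cos(\omega x)\,d\omega.$$
Therefore $|\partial_xg_r^1|+|\partial_rg_r^1|\le|c_q|p^{(1-s^2)_+/2+o(1)}$.

Put $\delta=\delta_q+|c_q|p^{-\min(1,s^2)/2+o(1)}$. The preceding bounds and the second inequality in (E.1) give
$$\|\nabla H_r(w)\|_2+n^{-1/2}|\partial_rH_r(w)|\le C\delta\,(p+\|w\|_q^q).\tag{E.4}$$
By the Gaussian Poincaré inequality and (E.3),
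$$\mathbb E|H_{s_n}(\mu+\widetilde z)-N|\le C\delta N.$$

Outside an event of probability $O(\delta_q)$, Chebyshev's inequality gives
$$\|\widetilde z\|_q^q\le Cp,\qquad \|\Delta'\|_2\le1/\delta_q,\qquad |\widehat s-s_n|\le n^{-1/4}.$$
The middle bound implies $\|\Delta'\|_q^q\le p$. When all three hold, (E.4) yields
$$|H_{\widehat s}(Y)-H_{s_n}(\mu+\widetilde z)|\le C\delta N\big(\|\Delta'\|_2+\sqrt n\,|\widehat s-s_n|\big).$$
Thus $\mathbb E[|H_{\widehat s}(Y)/N-1|\wedge1]\le C\delta$. Together with (E.2) and Lemma 2, this proves $\mathcal R_q\le C\delta=p^{-\alpha_q+o(1)}$.

### E.2 Two-point lower bounds

Here we also allow $q=\infty$. Define $\beta^0$ and a direction $d$ as follows.

- For $q\le2$, let $\beta^0=d=\sqrt{B/p}\,\mathbf 1$.
- For $2<q\le\infty$, replace the first coordinate of this vector by $m$, and let $d=me_1$. Take $m=p^{1/q}/\sqrt n$ if $q<\infty$, and $m=n^{-1/4}$ if $q=\infty$.

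Put $h=1/(\sqrt n\|d\|_2)$ and $\beta^1=\beta^0+hd$. Both vectors lie in $\Theta_n$ for large $n$. The laws $P_0,P_1$ of the data have Kullback–Leibler divergence $1/(2\sigma^2)$. Hence $\int dP_0\wedge dP_1\ge\frac12e^{-1/(2\sigma^2)}$.

For fixed data, the function $\phi(u)=\|\beta^0+ud-\widehat\beta\|_q$ is convex. Its values $\phi(0)$ and $\phi(h)$ are the two possible errors. Convexity gives
$$\phi(h)-\phi(0)\ge\frac{h}{t_n}\{\phi(0)-\phi(-t_n)\}.$$
Under $P_0$, Lemma 1 gives $\phi(u)=\|t_n\beta^0+ud-(\tau_nz+\Delta)/\sqrt n\|_q$.

Put $E_q=\mathbb E|t\sqrt v+\tau Z|^q$. By the law of large numbers and (E.1), the ratio $\phi(-t_n)/\phi(0)$ converges in probability to
$$\Big(\frac{\mathbb E|\tau Z|^q}{E_q}\Big)^{1/q}\quad(q\le2),\qquad \Big(\frac{E_q}{E_q+t^q}\Big)^{1/q}\quad(2<q<\infty).$$
For $q=\infty$ the ratio tends to zero, and $n^{1/4}\phi(0)\to t$ in probability.

Each limit is less than one. So $\phi(h)\ge(1+ch)\phi(0)$ on a set of data with $P_0$-probability tending to one. On this set, any estimate has relative error at least $c'h$ for one of the two targets. Integrating against $dP_0\wedge dP_1$ gives $\mathcal R_q\ge c\delta_q$ for finite $q$. For $q=\infty$ we have $h=n^{-1/4}$, and the same argument gives $\mathcal R_\infty\ge cn^{-1/2}$.

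### E.3 The exponent $s^2/2$

The next lemma, proved in Appendix F, is also the basis of Lemma 3.

**Lemma 5 (Splitting a signal).** *Write $\beta_S=\theta/\sqrt n$, $\beta_{S^c}=\sqrt{B/p}\,\zeta$ and $\boldsymbol\varepsilon=\sigma\zeta'$. There are matrices $A,A'$, depending only on $\mathbf X$, such that $\mathbf y$ is a function of $(\mathbf X,\ \zeta+A\theta,\ \zeta'+A'\theta)$. With $Q=A^\top A+A'^\top A'$,*
$$\|Q-\tau_*^{-2}\mathbf I_k\|_{\rm op}=o_P(1),$$
$$\max_{i,j}|A_{ij}|+\max_{j\ne l}\big\{|(A^\top A)_{jl}|+|(A'^\top A')_{jl}|\big\}=O_P(r_n).$$

It remains to treat the case $c_q\ne0$ and $s^2/2<\min(1/2,1/q)$. Choose $\eta>0$ with $(1+\eta)s^2/2<\min(1/2,1/q)$. Put
$$V=\log p,\qquad \omega^2=(1+\eta)\log p,\qquad \kappa=e^{-V\omega^2/2}.$$
Note that $\kappa$ is smaller than every power of $1/p$. Define two probability laws by
$$\pi_0=\mathcal N(0,V),\qquad \frac{d\pi_1}{d\pi_0}(x)=\frac{1+\cos\omega x}{1+\kappa}.$$
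Write $\mu=\sqrt n\beta/\tau_*$. Under prior $i\in\{0,1\}$, the $\mu_j$ with $j\in S$ are i.i.d. from $\pi_i$. Independently, the $\beta_j$ with $j\notin S$ are i.i.d. $\mathcal N(0,B/p)$.

The second moments of $\pi_0$ and $\pi_1$ differ by $O(V^2\omega^2\kappa)$, and $kV^2\le p$. Thus, under both priors,
$$\|\beta\|_2^2=b_n+O_P(n^{-1/2})$$
for a common deterministic $b_n=B+O(\log^{-2}p)$. In particular, both priors concentrate on $\Theta_n$.

*The priors cannot be distinguished.* Given $\mathbf X$, the pair $(\zeta+A\theta,\zeta'+A'\theta)$ is a Gaussian shift experiment in $\theta$ with information matrix $Q$. With probability tending to one, $Q\preceq(1+\eta/2)\tau_*^{-2}\mathbf I_k$. A Gaussian shift experiment can be simulated from one with larger information. It therefore suffices to consider the observations
$$\mu_j+\nu Z_j\quad(j\in S),\qquad \nu^2=(1+\eta/2)^{-1},$$
with independent standard normal $Z_j$.

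Under $\pi_0$, the posterior of $\mu_j$ is normal with variance $V'=V\nu^2/(V+\nu^2)\to\nu^2$. The likelihood ratio for one observation is the posterior mean of $d\pi_1/d\pi_0$. It differs from one by at most
$$e^{-\omega^2V'/2}+\kappa=o(p^{-1/2}).$$
Hence the $\chi^2$ divergence between the two product laws tends to zero.

*The errors are separated.* Let $\tau'$ be the noise level computed from $(\gamma_n,b_n,\sigma^2)$, and put $r=\tau'/(t_n\tau_*)\to s$. Since $\tau_n-\tau'=O_P(n^{-1/2})$, Lemma 1 and (E.1) give
$$\frac{\sqrt n\,L_q}{t_n\tau_*}=\|\mu+rz\|_q+O_P(\delta_qp^{1/q}),$$
where $z$ is standard normal and independent of $\beta$.

Under prior $i$, the sum $\|\mu+rz\|_q^q$ has mean $N_i=p^{1+o(1)}$ and variance at most $p^{1+o(1)}$. With $U=\mu_1+rZ$,
$$N_1-N_0=\frac{k}{1+\kappa}\big\{\mathbb E_0[|U|^q\cos\omega\mu_1]-\kappa\,\mathbb E_0|U|^q\big\}.$$
Put $D^2=V+r^2$. Conditioning on $U$ gives
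$$\mathbb E_0[|U|^q\cos\omega\mu_1]=e^{-\omega^2Vr^2/(2D^2)}\,D^q\,\mathbb E\big[|Z|^q\cos(\omega VZ/D)\big].$$
As $u\to\infty$, we have $\mathbb E[|Z|^q\cos uZ]\sim c_qu^{-q-1}/\sqrt{2\pi}$. This follows by convolving the Fourier transforms of $|x|^q$ and of the normal density. Since $\omega V/D\asymp\log p$,
$$|N_1-N_0|=p^{1-(1+\eta)s^2/2+o(1)}.$$

Under the two priors, $L_q$ therefore concentrates around values with relative distance $p^{-(1+\eta)s^2/2+o(1)}$. Its relative fluctuations are $O_P(\delta_qp^{o(1)})$, which is of smaller order. The argument of Appendix A.2 gives $\mathcal R_q\ge p^{-(1+\eta)s^2/2+o(1)}$. Let $\eta\downarrow0$. ∎

## F Proof of Auxiliary Lemmas

### F.1 Proof of Lemma 1

Write $O_2(n^{-1/2})$ for a variable with $L^2$ norm $O(n^{-1/2})$. Let $b=\|\beta\|_2^2$ and $u=\beta/\sqrt b$. For any $g$ satisfying (A.1),
$$u^\top g(\widehat\Sigma)u=\frac1p\operatorname{tr}g(\widehat\Sigma)+O_2(n^{-1/2})=\int g\,dF_{\gamma_n}+O_2(n^{-1/2}).$$
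The first equality holds because the eigenvectors are Haar distributed given the eigenvalues. For the second, the Poincaré inequality gives $\operatorname{Var}\operatorname{tr}g(\widehat\Sigma)\le C$. The mean is controlled by [9]: when $p/n$ is bounded away from zero and infinity, the expected spectral distribution of $\widehat\Sigma$ is within $O(n^{-1/2})$ of $F_{p/n}$ in Kolmogorov distance.

Given $\mathbf X$, the vector $\widehat\beta_f$ is normal with mean $\widehat\Sigma f(\widehat\Sigma)\beta$ and covariance $\sigma^2\widehat\Sigma f^2(\widehat\Sigma)/n$. Consequently,
$$u^\top\widehat\beta_f=(1-t_f)\sqrt b+O_2(n^{-1/2}),$$
$$\|\widehat\beta_f\|_2^2=b\int x^2f^2\,dF_{\gamma_n}+\sigma^2\gamma_n\int xf^2\,dF_{\gamma_n}+O_2(n^{-1/2}).\tag{F.1}$$

Write $\widehat\beta_f=(u^\top\widehat\beta_f)u+\varrho U$, where $\varrho\ge0$ and $U$ is a unit vector orthogonal to $u$. The variable $u^\top\widehat\beta_f$ is a bounded variable plus a conditionally normal one with variance $O(1/n)$. We may therefore square its expansion, which gives
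$$\varrho^2=\gamma_n\tau_f^2+O_2(n^{-1/2}).$$

The law of $\widehat\beta_f$ is invariant under rotations fixing $u$. So $U$ can be taken uniform on the unit sphere of $u^\perp$ and independent of $(u^\top\widehat\beta_f,\varrho)$. Draw $z_0\sim\mathcal N(0,1)$ and $\varrho'\sim\chi_{p-1}$ independently of everything else. Then $z=z_0u+\varrho'U$ is standard normal, and
$$\Delta=\big\{\sqrt n\,(u^\top\widehat\beta_f-(1-t_f)\sqrt b)-\tau_fz_0\big\}u+(\sqrt n\varrho-\tau_f\varrho')U.$$

The first coefficient is bounded in $L^2$. For the second, use $\mathbb E(\varrho'-\sqrt p)^2\le C$ and
$$(x-y)^2\le\min\{|x^2-y^2|,\ (x^2-y^2)^2/y^2\}\qquad(x,y\ge0).$$
These show that its second moment is at most $C+C\min(\sqrt n,\tau_f^{-2})$. This proves the $\ell_2$ bound. The $\ell_\infty$ bound follows from independence and $\mathbb E\|U\|_\infty^2\le C\log p/p$.

Finally, we identify the constants. For ridge, (2.2) gives
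$$m:=\int xf^2\,dF_\gamma=\frac{dt}{d\lambda}=\frac1{(1-t)^{-2}-\gamma},\qquad \operatorname{Var}_{F_\gamma}(xf)=t-\lambda m-t^2=\gamma t^2m.$$
This yields (2.1), and the endpoints follow by continuity. For MoM, use that $F_\gamma$ has mean one and variance $\gamma$. ∎

### F.2 Proof of Lemma 2

By (F.1), the squared norm of the MoM estimator is $b+\gamma_n(b+\sigma^2)+O_2(n^{-1/2})$. Also $\|\mathbf y\|_2^2/n=b+\sigma^2+O_2(n^{-1/2})$. This proves the first claim.

At the deterministic penalty $\gamma_n\sigma^2/b$, the second claim follows from Lemma 1 and the equality case of (2.4). On compact subsets of $(0,\infty)$, the debiased ridge estimator is Lipschitz in $\lambda$ for the Euclidean norm, with constant $C\|\mathbf y\|_2/\sqrt n$. The estimated penalty stays in such a set and has mean squared error $O(1/n)$. Since $\|\mathbf y\|_2^2$ is a bounded multiple of a $\chi_n^2$ variable, substituting this penalty changes the estimator by $O_2(n^{-1/2})$ in Euclidean norm. ∎

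### F.3 Proof of Lemma 3

Let $\psi$ be a density with variance one, proportional to $\exp(-c_1x^2-c_2x^4)$ with $c_1,c_2>0$. Its Fisher information $\iota$ is at least one, and tends to one as $c_2\downarrow0$. Fix $c_2$ so small that $\iota h^2<\tau_*^2\rho$.

Let the $\zeta_j$ be i.i.d. from $\psi$, and put $\xi_{S^c}=\sqrt{B/p}\,\zeta$. Then $\|\xi\|_\infty=O_P((\log p)^{1/4}/\sqrt n)$. The claim about $\|\xi\|_2^2$ follows from Chebyshev's inequality.

Subtracting $\mathbf Xu$ from $\mathbf y$, we may assume $u=0$. Put $H=h\sqrt{2\log p}$. By Lemma 5, it suffices to compare the conditional laws of $(\zeta+A\theta,\zeta'+A'\theta)$ under $\theta=0$ and $\theta=He_J$. We restrict $\mathbf X$ to an event of probability tending to one, on which the first quantity in Lemma 5 is $o(1)$ and the second is at most $n^{-1/3}$.

Let $\Lambda_j$ be the likelihood ratio of $\theta=He_j$ against $\theta=0$. All expectations below are under $\theta=0$, given $\mathbf X$.

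For fixed $w>0$ and small $a,b$,
$$\int\frac{\psi(x-a)\psi(x-b)}{\psi(x)}\,dx=1+\iota ab+O\big(|ab|(|a|+|b|)\big),$$
$$\int\frac{\psi(x-a)^{1+w}}{\psi(x)^w}\,dx=1+\frac{w(1+w)}2\iota a^2+O(|a|^3).$$
Indeed, both integrands have leading exponent $-c_2x^4$, so the integrals are smooth in $(a,b)$. The form of the first remainder follows because that integral equals one whenever $ab=0$.

Apply these expansions coordinatewise with the shifts $HA_{ij}$, and use the exact Gaussian formulas for $\zeta'$. The remainders sum to at most $CH^3n^{-1/3}\max_jQ_{jj}=o(1)$. Uniformly over $j\ne l$, we obtain
$$\mathbb E\Lambda_j\Lambda_l\le\exp\big\{H^2\big(\iota(A^\top A)_{jl}+(A'^\top A')_{jl}\big)+o(1)\big\}=1+o(1),$$
$$\mathbb E\Lambda_j^{1+w}\le\exp\big\{\tfrac12w(1+w)\iota H^2Q_{jj}+o(1)\big\}=p^{w(1+w)\iota h^2/\tau_*^2+o(1)}.$$

Choose $w>0$ and $\rho'$ with $(1+w)\iota h^2/\tau_*^2<\rho'<\rho$. Let $\bar\Lambda_j=\Lambda_j\mathbf 1\{\Lambda_j\le p^{\rho'}\}$. Then, uniformly in $j$,
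$$\mathbb E(\Lambda_j-\bar\Lambda_j)\le p^{-w\rho'}\,\mathbb E\Lambda_j^{1+w}\to0.$$
Moreover,
$$\mathbb E\Big(\frac1{|T|}\sum_{j\in T}\bar\Lambda_j\Big)^2\le1+o(1)+\frac{p^{\rho'}}{|T|}=1+o(1).$$
The average of the $\bar\Lambda_j$ therefore tends to one in $L^2$. Hence the mixture likelihood ratio $|T|^{-1}\sum_{j\in T}\Lambda_j$ tends to one in $L^1$, which is the claim. ∎

### F.4 Proof of Lemma 4

First, for fixed $c\ge0$ and standard normal $z$,
$$\mathbb E\sup_{0\le t\le1}\big|\,\|t\beta+cz/\sqrt n\|_\infty-\Psi(t,c)\big|=o(r_n).\tag{F.2}$$
To see this, note that $t\mapsto\|t\beta+cz/\sqrt n\|_\infty-t\|\beta\|_\infty$ is continuous and nonincreasing. Its mean varies by at most $Cr_n$. Partition $[0,1]$ into $m$ intervals on each of which the mean varies by at most $Cr_n/m$. Monotonicity and concentration at the endpoints bound the left side of (F.2) by $Cr_n/m+Cm/\sqrt n$. Take $m\asymp(\log p)^{1/4}$.

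Next consider $\widehat U$. Put $\nu_x^2=(\tau_x^2-t_x^2\tau_*^2)_+$. By Lemma 2 and uniform continuity of the constants,
$$\widehat U(x)=\big\|t_{n,x}\beta+(t_x\tau_*\widetilde z+\nu_xz')/\sqrt n\big\|_\infty+o(r_n),$$
where the supremum over $x$ of the remainder is $o(r_n)$ in $L^1$. Partition $\mathcal F$ into finitely many cells on which $(t_x,\nu_x)$ varies by at most $\eta$. Freezing the noise vector on each cell costs $C\eta r_n$. Apply (F.2) on each cell, and let $\eta\downarrow0$.

Finally consider $L$. The MoM estimator is covered by (A.4). Parametrize ridge by $x=\lambda/(1+\lambda)$, over the smallest interval containing the family. Put $D_x=\widehat\beta_x-(1-t_{n,x})\beta$, which is linear in the filter $f_x$.

Both $f_x$ and $\partial_xf_x$ satisfy (A.1) uniformly in $x$. Lemma 1, applied to $\partial_xf_x$, gives $\mathbb E\|\partial_xD_x\|_\infty^2\le Cr_n^2$. By the Cauchy–Schwarz inequality,
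$$\mathbb E\sup_{|x-x'|\le\eta}\|D_x-D_{x'}\|_\infty^2\le\eta\int\mathbb E\|\partial_xD_x\|_\infty^2\,dx\le C\eta r_n^2.$$
We may therefore freeze $D_x$ on a grid of mesh $\eta$, at cost $C\sqrt\eta\,r_n$. At each grid point, Lemma 1 replaces $D_x$ by a vector with law $\mathcal N(0,\tau_x^2\mathbf I_p/n)$, at cost $o(r_n)$. Since $L(x)=\|t_{n,x}\beta-D_x\|_\infty$, we conclude by applying (F.2) and (A.2) and letting $\eta\downarrow0$. ∎

### F.5 Proof of Lemma 5

Put $v_n=B/\gamma_n$, $\mathbf W=\mathbf X_S/\sqrt n$ and $\mathbf Z=\mathbf X_{S^c}/\sqrt n$. Define
$$K=\sigma^2\mathbf I_n+v_n\mathbf Z\mathbf Z^\top,\qquad A=\sqrt{v_n}\,\mathbf Z^\top K^{-1}\mathbf W,\qquad A'=\sigma K^{-1}\mathbf W.$$
Then $\sqrt{v_n}\,\mathbf ZA+\sigma A'=\mathbf W$. Hence
$$\mathbf y=\sqrt{v_n}\,\mathbf Z(\zeta+A\theta)+\sigma(\zeta'+A'\theta),\qquad Q=\mathbf W^\top K^{-1}\mathbf W.$$

Condition on $\mathbf Z$. Each of $A^\top A$, $A'^\top A'$ and $Q$ has the form $\mathbf W^\top M\mathbf W$ with $0\preceq M\preceq\sigma^{-2}\mathbf I_n$. For a fixed unit vector $u$ and $0<x<1$, the Hanson–Wright inequality [16] gives
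$$\mathbb P\big(|u^\top\mathbf W^\top M\mathbf Wu-n^{-1}\operatorname{tr}M|>x\big)\le2e^{-cnx^2}.$$
Taking $u=(e_j\pm e_l)/\sqrt2$ and a union bound proves the off-diagonal estimates. Each $A_{ij}$ is conditionally centered normal with variance at most $1/(n\sigma^2)$, so $\max|A_{ij}|=O_P(r_n)$.

A $1/4$-net of the unit sphere in $\mathbb R^k$ has at most $9^k$ points, and $k=o(n)$. The same inequality therefore gives
$$\|Q-(n^{-1}\operatorname{tr}K^{-1})\,\mathbf I_k\|_{\rm op}=o_P(1).$$
Finally, the Marchenko–Pastur theorem yields
$$\frac1n\operatorname{tr}K^{-1}\xrightarrow{p}\frac1{\sigma^2}\Big(1-\gamma\int\frac{x}{x+\lambda_*}\,dF_\gamma(x)\Big)=\frac{1-\gamma(1-t_*)}{\sigma^2}=\frac1{\tau_*^2},$$
where the last equality is (2.3). ∎
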